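# Ranked Maillard Sampling: Minimax Optimality, Asymptotic Optimality and Sub-UCB for Exponential Family Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits whose rewards come from a one-parameter exponential family. Qin, Jun and Zhang (2025) showed that their algorithm Exp-KL-MS is asymptotically optimal, Sub-UCB and variance-adaptive, with a minimax ratio of $\sqrt{\ln K}$. They asked whether this factor can be removed without losing Sub-UCB.

We answer yes. Our algorithm, Rank-KL-MS, has closed-form sampling probabilities and does not know the horizon. It is asymptotically optimal and Sub-UCB, and its regret is at most
$$\sum_a\Delta_a+O\Big(\sqrt{V(\mu_{\max})KT}+C_LK\Big).$$
Here $\Delta_a$ are the gaps, $V(\mu_{\max})$ is the variance of the best arm, and $C_L$ is the Lipschitz constant of the variance function. No term contains a logarithm. To our knowledge, no anytime algorithm was known to be minimax optimal, asymptotically optimal and Sub-UCB, even for Gaussian rewards. We also extend the guarantees to rewards in $[0,1]$, and prove that the factor $\sqrt{\ln K}$ is unavoidable for Exp-KL-MS itself.

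## 1 Introduction

In a multi-armed bandit problem, an agent chooses an arm $I_t\in[K]$ in each round $t$ and observes a reward drawn from $\nu_{I_t}$. Write $\mu_a$ for the mean of $\nu_a$, $\mu_{\max}=\max_a\mu_a$ and $\Delta_a=\mu_{\max}-\mu_a$. The agent wants to minimize
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$
We focus on one-parameter exponential distribution (OPED) families, such as Bernoulli, Poisson, Gaussian with known variance and Gamma with known shape.

Four criteria are commonly used in this setting: minimax optimality, asymptotic optimality, Sub-UCB and variance adaptivity (see Section 3). The first and third are hard to combine. The usual way to obtain $\sqrt{KT}$ regret is to explore $K$ times less. But when most arms are clearly bad, this makes the agent too quick to abandon the best arm.

ADA-UCB (Lattimore, 2018) resolves the conflict for Gaussian rewards and a known horizon. For general OPED families, Exp-KL-MS (Qin et al., 2025) meets all four criteria up to a factor $\sqrt{\ln K}$. Its authors leave the removal of that factor open.

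**Our contributions.** We propose Ranked Kullback-Leibler Maillard Sampling (Rank-KL-MS) and prove a finite-time regret bound for it (Theorem 1). The bound improves the main theorem of Qin et al. in two places. The horizon inside the logarithm is divided by the number of arms with a similar gap. The cost of underestimating the best arm becomes independent of $T$ and of order $\sum_a1/\Delta_a$. We obtain:

- a constant minimax ratio (Corollary 2);
- asymptotic optimality, with no variance assumption (Corollary 3);
- the Sub-UCB criterion and a sharper instance-dependent bound (Corollary 4);
- an adaptive variance bound without logarithmic factors (Theorem 2).

The optimal arm need not be unique. Appendix A treats nonparametric rewards and shows that Exp-KL-MS can incur regret $\Omega(\sqrt{KT\ln K})$, so a change of algorithm is necessary.

**Our techniques.** Lattimore (2015, 2016, 2018) introduced the idea of discounting exploration by a data-dependent number of competing arms. Qin et al. suggested carrying it over to Maillard sampling. We realize this with a different discount, an integer *rank*, and replace normalization by a *scan* from the least pulled arm to the most pulled.

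The analysis has two main steps. First, among accurately estimated arms with similar gaps, the $r$-th arm to pass a given sample size has rank at least $r$. This deterministic fact removes $\ln K$. Second, we control underestimation through a near-optimal *witness* arm chosen in hindsight. Harris's correlation inequality shows that this choice costs nothing.

**Table 1.** Published guarantees, omitting constants and $\sum_a\Delta_a$. A dash means that the cited analysis does not give the property. $\bar V$ is the largest variance in the family.

| Algorithm | Rewards | Anytime | Asymptotic optimality | Sub-UCB | Worst-case regret |
|---|---|---|---|---|---|
| kl-UCB++ (2017) | OPED | No | Yes | – | $\sqrt{\bar VKT}$ |
| ADA-UCB (2018) | Gaussian | No | Yes | Yes | $\sqrt{KT}$ |
| KL-UCB-Switch (2022) | $[0,1]$ | Yes | Yes | – | $\sqrt{KT}$ |
| ExpTS (2022) | OPED | Yes | Yes | Yes | $\sqrt{\bar VKT\ln K}$ |
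| ExpTS$^+$ (2022) | OPED | Yes | Yes | – | $\sqrt{\bar VKT}$ |
| Exp-KL-MS (2025) | OPED | Yes | Yes | Yes | $\sqrt{V(\mu_{\max})KT\ln K}+K\ln T$ |
| Zhang (2026) | $[0,1]$ | Yes | – | Unique best arm | $\sqrt{(1-\mu_{\max})KT}+K$ |
| **Rank-KL-MS** | OPED, $[0,1]$ | Yes | Yes | Yes | $\sqrt{V(\mu_{\max})KT}+K$ |

## 2 Preliminaries

Let $N_{t,a}$ be the number of pulls of arm $a$ in the first $t$ rounds, and let $\Delta_{\max}=\max_a\Delta_a$. The $n$-th pull of arm $a$ returns $X_{a,n}\sim\nu_a$. These variables are independent, and we call the whole array the *reward table*. The letter $C$ denotes a universal constant that may change from line to line.

### 2.1 OPED family and variance function

**Assumption 1.** Every $\nu_a$ belongs to a known family $\{e^{x\theta-\Lambda(\theta)}\xi(dx):\theta\in\Theta\}$, where $\Theta$ is an open interval and $\Lambda''>0$ on $\Theta$.

The set of means is the open interval $\mathcal M=\Lambda'(\Theta)$. The variance function $V=\Lambda''\circ(\Lambda')^{-1}$ is positive and continuous on $\mathcal M$. The KL divergence between the members with means $y$ and $x$ has the standard form
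$$\mathrm{KL}(y,x)=\int_y^x\frac{u-y}{V(u)}\,du. \tag{1}$$
We use (1) as the definition on the closure $\overline{\mathcal M}$, allowing the value $+\infty$. For $y\le x$, it is nonincreasing in $y$ and nondecreasing in $x$.

Let $\hat\mu_{(k),a}$ be the average of $X_{a,1},\dots,X_{a,k}$, projected onto $\overline{\mathcal M}$. The projection has no effect in the standard families. Put $\hat\mu_{t,a}=\hat\mu_{(N_{t,a}),a}$ and $\hat\mu_{t,\max}=\max_a\hat\mu_{t,a}$.

**Assumption 2.** There are $v>0$ and $\ell\ge0$ such that $V(x)\le v+\ell(\mu_{\max}-x)$ for all $x\in\mathcal M$ with $x\le\mu_{\max}$.

The algorithm knows neither $v$ nor $\ell$, so our bounds hold for all valid pairs at once. The first two cases below are the two variance assumptions of Qin et al.

- If $V\le\bar V$, take $(v,\ell)=(\bar V,0)$.
- If $V$ is $C_L$-Lipschitz, take $(v,\ell)=(V(\mu_{\max}),C_L)$.
- If $V$ is nondecreasing, take $(v,\ell)=(V(\mu_{\max}),0)$. This covers Poisson, Gamma and inverse Gaussian rewards with no bound on the means.

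For $\epsilon>0$ define
$$h(\epsilon)=\frac{v+\ell\epsilon}{\epsilon^2},\qquad g(\epsilon)=\epsilon\, h(\epsilon)=\frac v\epsilon+\ell .$$
Up to constants, $h(\epsilon)$ samples suffice to resolve a gap $\epsilon$, and they cost regret $g(\epsilon)$. Both functions are nonincreasing, and $h(\gamma\epsilon)\le h(\epsilon)/\gamma^2$ for $\gamma\in(0,1]$.

## 3 Related Work

### 3.1 Fully instance-independent regret guarantees

Worst-case regret of order $\sqrt{KT}$ is unavoidable (Auer et al., 2002). An algorithm that matches this rate is **minimax optimal**, and any extra factor is its *minimax ratio*. MOSS (Audibert and Bubeck, 2009), kl-UCB++ (Ménard and Garivier, 2017), KL-UCB-Switch (Garivier et al., 2022) and ExpTS$^+$ (Jin et al., 2022) are minimax optimal. Each discounts exploration by the fixed factor $K$.

### 3.2 Fully instance-dependent regret guarantees

An algorithm is **asymptotically optimal** if $\mathrm{Regret}(T)/\ln T$ tends to $\sum_{a:\Delta_a>0}\Delta_a/\mathrm{KL}(\mu_a,\mu_{\max})$, the lower bound of Lai and Robbins (1985). It is **Sub-UCB** if its regret is $O(\sum_{a:\Delta_a>0}(\Delta_a+\ln(T)/\Delta_a))$, uniformly over instances and horizons. Lattimore (2018) introduced this criterion and showed that MOSS violates it.

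### 3.3 Partially instance-independent guarantees

A bound is **variance-adaptive** if it scales with $\sqrt{V(\mu_{\max})KT}$. Qin et al. (2023, 2025) proved such bounds for Maillard sampling, with an extra factor $\sqrt{\ln K}$ and an additive $K\ln T$.

Zhang (2026) recently obtained regret $O(\sqrt{KL^\star}+K)$ for adversarial losses in $[0,1]$, where $L^\star$ is the loss of the best arm. In the stochastic case $L^\star=(1-\mu_{\max})T$. Our Theorem 3 replaces this by $\mu_{\max}(1-\mu_{\max})T$ and adds asymptotic optimality, but it says nothing about adversarial losses.

### 3.4 Algorithms with simultaneous guarantees

Apart from Exp-KL-MS, the closest algorithm is ADA-UCB. Its anytime relative OCUCB-$n$ (Lattimore, 2016) loses a factor $\sqrt{\ln\ln T}$ in the worst case and a constant factor asymptotically. Tsallis-INF (Zimmert and Seldin, 2021) is anytime and minimax optimal with logarithmic gap-dependent regret, but its bound does not have the Lai-Robbins constant.

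Our sampling rule belongs to the minimum empirical divergence family (Honda and Takemura, 2011; Maillard, 2011; Bian and Jun, 2022). Exploration at a rate inversely proportional to a rank also appears in Sarkar et al. (2026), where the ranks are a random permutation and the objective is fairness.

## 4 Algorithms

In round $t>K$, sort the arms by increasing $N_{t-1,a}$, breaking ties by index. Write $b\prec_ta$ if $b$ comes before $a$. Let $\hat\Delta_{t,a}=\hat\mu_{t-1,\max}-\hat\mu_{t-1,a}$. The *rank* of arm $a$ is
$$R_{t,a}=1+\#\{b:\ b\succeq_ta,\ \hat\Delta_{t,b}\le3\hat\Delta_{t,a}\}.$$
It counts arms that have been pulled at least as often as $a$ and do not look much worse. Define
$$Z_{t,a}=N_{t-1,a}\,\mathrm{KL}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max}),\qquad \psi(z)=\frac{e^z}{(1+z/3)^3},\qquad q_{t,a}=\frac1{R_{t,a}\,\psi(Z_{t,a})}.$$
The function $\psi$ increases from $\psi(0)=1$ to $\psi(\infty)=\infty$.

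> **Algorithm 1 (Rank-KL-MS).** Pull each arm once. Then, in each round $t>K$:
> 1. Let each arm $a$ *fire* independently with probability $q_{t,a}$.
> 2. Pull the first arm in the order $\prec_t$ that fires.
> 3. If no arm fires, pull the empirical leader $\hat a_t\in\arg\max_a\hat\mu_{t-1,a}$, breaking ties by index.

The sampling probabilities are explicit:
$$p_{t,a}=q_{t,a}\prod_{b\prec_ta}(1-q_{t,b})+\mathbf 1\{a=\hat a_t\}\prod_{b}(1-q_{t,b}).$$
Since $q_{t,b}\le1/2$, we have $p_{t,a}>0$ whenever $Z_{t,a}<\infty$. The logged data therefore remain usable for offline evaluation.

The cubic factor in $\psi$ plays the role of the $\ln\ln t$ correction in kl-UCB (Cappé et al., 2013). It makes $\psi(z)e^{-z}$ integrable, which avoids the divergent integral that led Qin et al. to use $N_{t-1,a}-1$ in the exponent.

## 5 Performance Guarantees

Fix $\Delta>0$ and $c\in(0,\frac14]$. Group the arms with $\Delta_a>\Delta$ into classes
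$$S_j=\{a:\delta_j<\Delta_a\le2\delta_j\},\qquad\delta_j=2^j\Delta,\quad j\ge0.$$
Let $m_a$ be the size of the class containing $a$, and let $D_a=\mathrm{KL}(\mu_a+c\Delta_a,\ \mu_{\max}-c\Delta_a)$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $T\ge1$, $\Delta>0$ and $c\in(0,\frac14]$, Rank-KL-MS satisfies*
$$\mathrm{Regret}(T)\le T\Delta+\sum_a\Delta_a+\sum_{a:\Delta_a>\Delta}\Delta_a\frac{\ln\big((TD_a/m_a)\vee1\big)}{D_a}+\frac{2008}{c^2}\sum_{a:\Delta_a>c\Delta/2}\Big(\frac v{\Delta_a}+\ell\Big).$$
*Assumption 2 is needed only for $x\ge\mu_{\max}-(1+c)\Delta_{\max}$.*

Theorem 1 of Qin et al. (2025) has the leading term $\Delta_a\ln(TD_a\vee e)/D_a$, with no division by $m_a$. Under bounded variance, their remainder is the smaller of two sums. One has terms of order $v/\Delta_a+v^2/\Delta_a^3$, and the other has terms of order $(v/\Delta_a)\ln(T\Delta_a^2/v\vee e)$. Our remainder has terms of order $v/\Delta_a$, summed over the slightly larger set $\Delta_a>c\Delta/2$.

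All corollaries concern Rank-KL-MS under Assumption 1. The first has no horizon inside the logarithm.

**Corollary 1 (Threshold form).** *Under Assumption 2, for every $\Delta>0$,*
$$\mathrm{Regret}(T)\le\sum_a\Delta_a+C\Big(T\Delta+\sum_{a:\Delta_a>\Delta}g(\Delta_a)\ln\frac{e\Delta_a}{\Delta}\Big).$$

**Corollary 2 (Minimax optimality).** *If $V\le\bar V$, then $\mathrm{Regret}(T)\le\sum_a\Delta_a+C\sqrt{\bar VKT}$.*

**Corollary 3 (Asymptotic optimality).** *For every fixed instance, as $T\to\infty$,*
$$\mathrm{Regret}(T)\le\sum_{a:\Delta_a>0}\frac{\Delta_a\ln T}{\mathrm{KL}(\mu_a,\mu_{\max})}+O\big((\ln T)^{2/3}\big).$$

**Corollary 4 (Sub-UCB).** *Under Assumption 2, let $H=\sum_{a:\Delta_a>0}g(\Delta_a)$. Then*
$$\mathrm{Regret}(T)\le2\sum_a\Delta_a+(8\ln T+C)H,$$
*which is the Sub-UCB criterion when $(v,\ell)=(\bar V,0)$. Moreover,*
$$\mathrm{Regret}(T)\le\sum_a\Delta_a+C\sum_{a:\Delta_a>0}g(\Delta_a)\ln\Big(e+\frac{T\Delta_a}{H}\Big). \tag{2}$$

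To interpret (2), take unit-variance Gaussian rewards and a unique optimal arm. Lattimore's effective number of arms $k_a=\sum_b\min\{1,\Delta_a/\Delta_b\}$ is at most $2\Delta_aH$. So (2) gives regret of order $\sum_{a:\Delta_a>0}(\Delta_a+\Delta_a^{-1}\ln(e+T\Delta_a^2/k_a))$. This is the anytime bound of Lattimore (2016, Theorem 1) without its $\ln\ln T$ terms.

**Theorem 2 (Adaptive variance without logarithms).** *Under Assumptions 1 and 2, for all $T\ge1$,*
$$\mathrm{Regret}(T)\le\sum_a\Delta_a+C\big(\sqrt{vKT}+\ell K\big).$$

For a $C_L$-Lipschitz variance function, this is the bound in the abstract. For Bernoulli rewards it gives $O(\sqrt{\mu_{\max}(1-\mu_{\max})KT}+K)$. For Poisson, Gamma and inverse Gaussian rewards it gives $\sum_a\Delta_a+C\sqrt{V(\mu_{\max})KT}$.

## 6 Proof Sketch

Fix a nonempty class $S=S_j$, and write $\delta=\delta_j$ and $m=|S|$. For $a\in S$, let
$$\kappa_a=\sup\{k\ge1:|\hat\mu_{(k),a}-\mu_a|>c\delta/2\},\qquad\sup\emptyset=0.$$
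For $\epsilon>0$, let
$$\mathcal U_\epsilon=\{t:K<t\le T,\ \hat\mu_{t-1,\max}<\mu_{\max}-\epsilon\}.$$
As in earlier analyses of Maillard sampling, we distinguish three cases. A round $t>K$ is

- *low* if $t\in\mathcal U_{c\delta}$;
- *inaccurate for $a$* if $N_{t-1,a}\le\kappa_a$;
- *favorable for $a$* if it is neither.

A pull of $a$ inherits the name of its round. One proposition handles each case, under Assumptions 1 and 2 and for $T>K$. Full proofs are in Appendix D.

**Proposition 1 (Low rounds).** *Let $0<\epsilon\le\Delta_{\max}$. For every nonempty set of arms $S'$,*
$$\mathbb E\,\#\{t\in\mathcal U_\epsilon:I_t\in S'\}\le80|S'|\,h(\epsilon)+720\sum_{b:\Delta_b>\epsilon/2}h(\Delta_b). \tag{3}$$
*In addition,*
$$\mathbb E|\mathcal U_\epsilon|\le80\,h(\epsilon)+\sum_{b:\Delta_b>\epsilon/2}\big(720\,h(\Delta_b)+\mathbb E[N_{T,b}-1]\big). \tag{4}$$

The witness is the near-optimal arm whose empirical mean is the first to stay above $\mu_{\max}-\epsilon$ forever. In a low round, either the scan reaches the witness, or it stops at an arm with no more pulls than the witness. The second event is rare because the witness has few pulls. For the first, the condition on empirical gaps in the rank ensures that a bad arm $b$ delays the witness for only about $h(\Delta_b)$ of its pulls.

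**Proposition 2 (Inaccurate pulls).** *For $a\in S$, $\mathbb E\kappa_a\le48\,h(\delta)/c^2$.*

**Proposition 3 (Favorable pulls).** *Let $d_a\ge d>0$ for $a\in S$, $\eta>0$ and $s\ge0$ be constants. Let $W_t\in[0,1]$ be determined by the history before round $t$, with $\mathbb E\sum_{t=K+1}^TW_t\le W$. Suppose that whenever round $t$ is favorable for $a\in S$ and $k=N_{t-1,a}>s/d_a$,*
$$1/\psi(Z_{t,a})\le W_t\,e^{s-(1+\eta)kd_a}. \tag{5}$$
*Put $\lambda=\ln((Wd/m)\vee1)$. Then the expected regret of the favorable pulls of arms in $S$ is at most*
$$\sum_{a\in S}\Delta_a\frac\lambda{d_a}+\frac{2\delta m}{d}\Big(s+1+\frac1\eta\Big).$$

Theorem 1 uses $W_t=1$. Theorem 2 uses smaller weights, which exploit the growth of the KL divergence when the best arm has small variance.

## 7 Conclusions

A rank-based discount and a scan in order of sample size make Maillard sampling minimax optimal, asymptotically optimal, Sub-UCB and variance-adaptive at every horizon.

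We have not optimized the constants or tested the algorithm empirically. Bound (2) also does not improve with the number of optimal arms, whereas bounds based on $k_a$ do. Obtaining that refinement, and the optimal second-order term in Corollary 3, are natural next steps.

## Appendix A Extensions

### A.1 Extension 1: arbitrary rewards in $[0,1]$

Let each $\nu_a$ be any distribution on $[0,1]$ with mean in $(0,1)$. In this subsection, $\mathrm{KL}$ and $V$ are those of the Bernoulli family.

The asymptotic lower bound of Burnetas and Katehakis (1996) involves $\mathcal K_{\inf}(\nu,x)$, the infimum of the KL divergence from $\nu$ to distributions on $[0,1]$ with mean above $x$. We use two known facts. For $x\in(0,1)$,
$$\mathcal K_{\inf}(\nu,x)=\max_{\beta\in[0,1]}\mathbb E_{X\sim\nu}\ln\Big(1+\beta\frac{x-X}{1-x}\Big) \tag{6}$$
(Honda and Takemura, 2010). If $\hat\nu_{(k),a}$ is the empirical law of the first $k$ rewards of arm $a$, then for $u>0$,
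$$\mathbb P\big(\mathcal K_{\inf}(\hat\nu_{(k),a},\mu_a)\ge u\big)\le e(2k+1)e^{-ku} \tag{7}$$
(Garivier et al., 2022, Proposition 13).

With $k=N_{t-1,a}$, run Algorithm 1 using
$$Z_{t,a}=\max\Big\{k\,\mathrm{KL}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max}),\ \ k\,\mathcal K_{\inf}(\hat\nu_{(k),a},\hat\mu_{t-1,\max})-\ln\big(e(2k+1)\big)\Big\}.$$
The second entry is dropped when $\hat\mu_{t-1,\max}\in\{0,1\}$.

**Theorem 3.** *This algorithm satisfies Theorems 1 and 2 and Corollaries 1, 2 and 4, with larger universal constants. In particular, it is Sub-UCB and has regret $O(\sqrt{\mu_{\max}(1-\mu_{\max})KT}+K)$. It also satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T)}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathcal K_{\inf}(\nu_a,\mu_{\max})}.$$

### A.2 Extension 2: a lower bound for Exp-KL-MS

Exp-KL-MS pulls each arm once and then samples arm $a$ with probability proportional to the weight $\exp(-(N_{t-1,a}-1)\mathrm{KL}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max}))$. Qin et al. conjectured that their minimax ratio for this rule is tight. The next result confirms it.

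**Theorem 4.** *Take unit-variance Gaussian arms with $\mu_1=0$ and $\mu_a=-\sqrt{\ln K/(64K)}$ for $a\ge2$. Let $T=K^2$. For all large $K$, Exp-KL-MS has regret at least $\frac1{64}\sqrt{KT\ln K}$.*

On these instances $\sum_a\Delta_a\le\sqrt{K\ln K}$, so Rank-KL-MS has regret $O(\sqrt{KT})$.

## Appendix B Proof of the Main Theorems

We may assume $T>K$ and $\Delta_{\max}>0$, since otherwise the regret is at most $\sum_a\Delta_a$.

### B.1 Proof of Theorem 1

The first $K$ rounds cost $\sum_a\Delta_a$. Later pulls of arms with $\Delta_a\le\Delta$ cost at most $T\Delta$. Every other pull belongs to a class $S_j$ and costs at most $2\delta_j$. We will use
$$2\delta_jh(\delta_j)=2g(\delta_j)\le4g(\Delta_a)\qquad\text{for }a\in S_j. \tag{8}$$

**Low and inaccurate pulls.** Arm $a$ has at most $\kappa_a$ inaccurate pulls. Apply Proposition 2, and apply (3) with $\epsilon=c\delta_j$ and $S'=S_j$. The expected number of low or inaccurate pulls in a nonempty class $S_j$ is at most
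$$\frac{128\,|S_j|\,h(\delta_j)}{c^2}+720\sum_{b:\Delta_b>c\delta_j/2}h(\Delta_b).$$
Multiply by $2\delta_j$ and sum over $j$. For a fixed arm $b$, the numbers $\delta_j<2\Delta_b/c$ sum to at most $4\Delta_b/c$. By (8) and $c\le1/4$, these pulls cost at most
$$\Big(\frac{512}{c^2}+\frac{5760}c\Big)\sum_{b:\Delta_b>c\Delta/2}g(\Delta_b)\le\frac{1952}{c^2}\sum_{b:\Delta_b>c\Delta/2}g(\Delta_b). \tag{9}$$

**Favorable pulls.** Let round $t$ be favorable for $a\in S_j$, and let $k=N_{t-1,a}$. Then $\hat\mu_{t-1,a}\le\mu_a+c\Delta_a/2$ and $\hat\mu_{t-1,\max}\ge\mu_{\max}-c\Delta_a$.

Put $y=\mu_a+c\Delta_a$. For $u\in[y,\mu_{\max}-c\Delta_a]$ we have $u-y\le\Delta_a$, and hence $u-y+c\Delta_a/2\ge(1+c/2)(u-y)$. By (1),
$$Z_{t,a}\ge(1+c/2)\,kD_a.$$
For $z\ge0$ we have $1+(1+c/2)z/3\le1+z/2\le(6/c)e^{cz/12}$. Therefore
$$1/\psi(Z_{t,a})\le(6/c)^3e^{-(1+c/4)kD_a}.$$
Lemma 1(b) gives $D_a\ge(1-2c)^2/(2h(\Delta_a))\ge1/(8h(\delta_j))$. So Proposition 3 applies with
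$$d_a=D_a,\quad d=\frac1{8h(\delta_j)},\quad\eta=\frac c4,\quad s=3\ln\frac6c,\quad W_t=1,\quad W=T.$$
For $c\le1/4$ we have $8(s+1+4/c)\le14/c^2$. Also $\lambda\le\ln((TD_a/m_a)\vee1)$. By (8), the favorable pulls of $S_j$ cost at most
$$\sum_{a\in S_j}\Big(\Delta_a\frac{\ln((TD_a/m_a)\vee1)}{D_a}+\frac{56}{c^2}g(\Delta_a)\Big).$$
Summing over $j$ and adding (9) proves the bound.

Assumption 2 enters only through Lemma 1(b). Every application, here and in Appendix D, has $\Gamma\le(1+c)\Delta_{\max}$. This proves the last sentence of the theorem. ∎

### B.2 Proofs of the corollaries

**Corollary 1.** Apply Theorem 1 with $c=1/4$ and threshold $8\Delta$, so that $\delta_j=2^{j+3}\Delta$. The remainder is then a sum over $\Delta_a>\Delta$.

For a nonempty class, put $G_j=|S_j|\,g(\delta_j)$. For $A>0$, the map $x\mapsto\ln(1+Ax)/x$ is decreasing. Since $D_a\ge1/(8h(\delta_j))$, the leading term of class $j$ is at most
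$$16G_j\ln\Big(1+\frac{2^jT\Delta}{G_j}\Big)\le32G_j\ln(2^j)+16\cdot2^{-j}T\Delta.$$
Here we used $1+2^jy\le4^j(1+2^{-j}y)$ and $\ln(1+y)\le y$. Now $G_j\le2\sum_{a\in S_j}g(\Delta_a)$, and $2^j\le\Delta_a/\Delta$ for $a\in S_j$. Summing over $j$ gives the claim. ∎

**Corollary 2.** In Corollary 1, take $(v,\ell)=(\bar V,0)$ and $\Delta=\sqrt{\bar VK/T}$. Since $\ln(ey)\le y$, each summand is at most $\bar V/\Delta$. ∎

**Corollary 3.** For all small $c$, the interval $[\mu_{\max}-(1+c)\Delta_{\max},\mu_{\max}]$ lies in one compact subset of $\mathcal M$. On that subset $V$ is bounded by some $v$. So Theorem 1 applies with this $v$ and $\ell=0$.

Take $\Delta=1/T$ and $c=(\ln T)^{-1/3}$. Since $\mathrm{KL}$ is continuously differentiable on $\mathcal M^2$, we have $D_a=\mathrm{KL}(\mu_a,\mu_{\max})-O(c)$. The total error is $O(c\ln T+c^{-2})=O((\ln T)^{2/3})$. ∎

**Corollary 4.** Take $c=1/4$ in Theorem 1. We have $\ln(TD_a\vee1)\le\ln T+D_a$ and $\Delta_a/D_a\le8g(\Delta_a)$. Letting $\Delta\downarrow0$ gives the first bound. For (2), take $\Delta=H/T$ in Corollary 1. ∎

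### B.3 Proof of Theorem 2

Let $B=\max\{\sqrt{vKT},\ell K\}$. Increasing $v$ and $\ell$ preserves Assumption 2, so we may assume $\sqrt{vKT}=\ell K=B$. Take $c=1/4$ and $\Delta=v/\ell=B/T$. Then
$$V(\mu_{\max}-u)\le\ell(\Delta+u),\qquad g(\epsilon)=\ell(1+\Delta/\epsilon).$$
Let $\mathcal R=\sum_a\Delta_a\mathbb E[N_{T,a}-1]$, which is finite. We must show that $\mathcal R\le CB$.

Arms with $\Delta_a\le\Delta$ contribute at most $T\Delta=B$. By (9), low and inaccurate pulls contribute at most $C\ell K=CB$. It remains to treat the favorable pulls.

**Step 1: a sharper divergence bound.** Let $\epsilon_t=(\mu_{\max}-\hat\mu_{t-1,\max})_+$. Fix a nonempty class $S_j$ and put
$$\delta=\delta_j,\qquad d=\frac{\delta}{48\ell},\qquad\rho_t=\frac{\Delta+\epsilon_t}{\Delta+\delta/4}.$$
If round $t$ is favorable for $a\in S_j$, then $\epsilon_t\le\delta/4$ and $\hat\mu_{t-1,a}\le\mu_{\max}-7\delta/8$. Use (1), split the integral at $\delta/4$, and note that $\Delta\le\delta$:
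$$\mathrm{KL}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max})\ge\int_{\epsilon_t}^{7\delta/8}\frac{7\delta/8-u}{\ell(\Delta+u)}\,du\ge\frac{5\delta}{8\ell}\ln\frac1{\rho_t}+\frac{25\delta}{256\ell}\ge30d\ln\frac1{\rho_t}+4d.$$
Since $1+z/3\le2e^{z/6}$, we have $1/\psi(z)\le8e^{-z/2}$. So for $k=N_{t-1,a}>3/d$,
$$1/\psi(Z_{t,a})\le8e^{-2kd}\rho_t^{15kd}\le\rho_t^2\,e^{3-2kd}.$$

Apply Proposition 3 with $d_a=d$, $\eta=1$, $s=3$ and $W_t=\rho_t^2\mathbf 1\{\epsilon_t\le\delta/4\}$. Write $W^{(j)}=\mathbb E\sum_tW_t$. For any $\gamma\in(0,1]$ we have $\ln(1+y)\le\ln(1/\gamma)+\gamma y$. So the favorable pulls of $S_j$ cost at most
$$96\,\ell|S_j|\Big(5+\ln\Big(1+\frac{W^{(j)}d}{|S_j|}\Big)\Big)\le96\,\ell|S_j|\Big(5+\ln\frac1\gamma\Big)+2\gamma\,\delta_jW^{(j)}. \tag{10}$$

**Step 2: summing the weights.** If $\epsilon_t\le\Delta$, then $\Delta+\epsilon_t\le2\Delta$. If $\delta_i<\epsilon_t\le2\delta_i$, then $t\in\mathcal U_{\delta_i}$ and $\Delta+\epsilon_t\le3\delta_i$. Hence
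$$\delta_jW^{(j)}\le\frac{16}{\delta_j}\Big(4T\Delta^2+9\sum_{i=0}^j\delta_i^2\,\mathbb E|\mathcal U_{\delta_i}|\Big).$$
Since $S_j$ is nonempty, $\delta_i<\Delta_{\max}$ for $i\le j$, and (4) applies. It gives $\mathbb E|\mathcal U_{\delta_i}|\le160\ell/\delta_i+y_i$, where
$$y_i=\sum_{b:\Delta_b>\delta_i/2}\big(720h(\Delta_b)+\mathbb E[N_{T,b}-1]\big).$$
Exchanging the order of summation,
$$\sum_{i\ge0}\delta_iy_i\le\sum_{b:\Delta_b>\Delta/2}4\Delta_b\big(720h(\Delta_b)+\mathbb E[N_{T,b}-1]\big)\le8640B+4\mathcal R.$$
At most $K$ classes are nonempty. Also $\sum_{i\le j}\delta_i\le2\delta_j$ and $\sum_{j\ge i}1/\delta_j=2/\delta_i$. Therefore
$$\sum_{j:S_j\ne\emptyset}\delta_jW^{(j)}\le16\Big(8T\Delta+2880\,\ell K+18\sum_i\delta_iy_i\Big)\le C_0(B+\mathcal R)$$
for a universal constant $C_0\ge1$.

**Step 3: conclusion.** Sum (10) over $j$ with $\gamma=1/(4C_0)$. Together with the other contributions, this gives $\mathcal R\le CB+\mathcal R/2$. ∎

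## Appendix C Results of Extensions

### C.1 Proof of Theorem 3

**Finite-time bounds.** By convexity, $\mathbb Ee^{\theta X}\le1-\mu+\mu e^\theta$ for every $X\in[0,1]$ with mean $\mu$ and every real $\theta$. So the martingale in Lemma 1 becomes a supermartingale, and the lemma still holds. Proposition 2 follows. Increasing $Z_{t,a}$ preserves condition (5), so every use of Proposition 3 remains valid.

In the proof of Proposition 1, replace $Z_k$ by $\max\{Z_k,Z_k'\}$, where
$$Z_k'=\big(k\,\mathcal K_{\inf}(\hat\nu_{(k),w},x)-\ln(e(2k+1))\big)_+.$$
By (6), $\mathcal K_{\inf}(\hat\nu_{(k),w},x)$ is nondecreasing in $x$ and nonincreasing in each reward. By (7) and Lemma 3, $\mathbb P(Z_k'\ge z)\le e^{-z}$. Since $\psi(\max\{Z_k,Z_k'\})\le\psi(Z_k)+\psi(Z_k')$, the constants in Proposition 1 at most double. The finite-time proofs of Appendix B now apply.

**Asymptotic bound.** Fix a suboptimal arm $a$ and numbers $0<D<D'<\mathcal K_{\inf}(\nu_a,\mu_{\max})$. The objective in (6) is concave in $\beta$, and it is continuous in $x$ when $\beta<1$. So there are $\beta<1$ and $x\in(\mu_a,\mu_{\max})$ such that the bounded variables
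$$Y_n=\ln\Big(1+\beta\frac{x-X_{a,n}}{1-x}\Big)$$
have mean greater than $D'$.

Let $\kappa$ be the last $k$ at which $\hat\mu_{(k),a}\ge x$ or $\sum_{n\le k}Y_n<kD'$. Hoeffding's inequality gives $\mathbb E\kappa<\infty$. By (3), the expected number of pulls of $a$ with $\hat\mu_{t-1,\max}<x$ is bounded uniformly in $T$.

Now suppose that $\hat\mu_{t-1,\max}\ge x$ and $k=N_{t-1,a}>\kappa$. Then $a$ is not the leader, and $Z_{t,a}\ge kD'-\ln(e(2k+1))$. (If $\hat\mu_{t-1,\max}=1$, then $Z_{t,a}=\infty$.) So $p_{t,a}\le e^{-kD}$ once $k$ exceeds a constant. This is at most $1/T$ when $k\ge\ln(T)/D$. Hence $\mathbb EN_{T,a}\le\ln(T)/D+O(1)$. Let $D\uparrow\mathcal K_{\inf}(\nu_a,\mu_{\max})$. ∎

### C.2 Proof of Theorem 4

Let $n=4K$ and $\Delta=\sqrt{\ln K/(64K)}$. Call an arm $a\ge2$ *steady* if $k(\mu_a-\hat\mu_{(k),a})_+^2\le\frac12\ln K$ for all $k\le n$.

By Lemma 1(a), a violation with $2^i\le k<2^{i+1}$ has probability at most $K^{-1/8}$. So each arm is unsteady with probability at most $(1+\log_2n)K^{-1/8}$, which tends to zero. Likewise, $\mathbb P(\exists k\ge n:\hat\mu_{(k),1}\ge\Delta)\le K^{-1/32}$. By Markov's inequality, for large $K$ the following two statements hold together with probability at least $1/2$:

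- at least $K/2$ arms are steady;
- $\hat\mu_{(k),1}<\Delta$ for all $k\ge n$.

Condition on such a reward table, and take a round $t\le T$ with $N_{t-1,1}\ge n$. If a suboptimal arm is a leader, its weight is 1.

Otherwise $\hat\mu_{t-1,\max}<\Delta$. At most $T/n=K/4$ arms have more than $n$ pulls, so at least $K/4$ steady arms have $k\le n$ pulls. Each of these has weight at least
$$\exp\Big(-\frac k2\big(2\Delta+(\mu_a-\hat\mu_{(k),a})_+\big)^2\Big)\ge\exp\Big(-4n\Delta^2-\frac12\ln K\Big)=K^{-3/4}.$$

In both cases, for large $K$, the suboptimal arms have total weight at least 1. Arm 1 has weight at most 1, so it is pulled with probability at most $1/2$. The conditional expectation of $N_{T,1}$ is therefore at most $n+T/2\le3T/4$. The regret is at least $\frac12\cdot\frac T4\cdot\Delta=\frac1{64}\sqrt{KT\ln K}$. ∎

## Appendix D Proof of Propositions

We generate the firing decisions from uniform variables that are independent of each other and of the reward table. Thus, given the entire table and all earlier rounds, the arms fire independently with probabilities $q_{t,a}$.

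### D.1 Low rounds (Proposition 1)

Let $x=\mu_{\max}-\epsilon$ and $O=\{i:\Delta_i\le\epsilon/2\}$. For $i\in O$, let
$$L_i=\sup\{k\ge1:\hat\mu_{(k),i}<x\}.$$
The *witness* $w$ is the arm in $O$ with the smallest $L_i$, with ties broken by index. Put $L=L_w$. Both $w$ and $L$ are functions of the reward table.

Lemma 1(b) with $\Gamma=\epsilon$ gives $\mathbb P(L_i\ge k)\le e^{-k/(8h(\epsilon))}$. By independence of the arms,
$$\mathbb P(L\ge k)\le e^{-k|O|/(8h(\epsilon))},\qquad\mathbb EL\le8h(\epsilon)/|O|. \tag{11}$$
If $t\in\mathcal U_\epsilon$, then $\hat\mu_{t-1,w}<x$, so $N_{t-1,w}\le L$. Call such a round *blocked* if some arm $b\prec_tw$ fires, and *open* otherwise.

**Step 1: blocked rounds.** An arm $b$ pulled in a blocked round has $1\le N_{t-1,b}\le N_{t-1,w}\le L$. So each arm $b$ is pulled in at most $\min\{L,N_{T,b}-1\}$ blocked rounds.

**Step 2: the rank of the witness.** Let $t\in\mathcal U_\epsilon$ and $N_{t-1,w}=k$. If $b$ is counted in $R_{t,w}$, then $N_{t-1,b}\ge k$ and $\hat\Delta_{t,b}\le3\hat\Delta_{t,w}$. Because $\hat\mu_{t-1,\max}<\mu_{\max}$, this implies
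$$\mu_{\max}-\hat\mu_{t-1,b}\le3(\mu_{\max}-\hat\mu_{(k),w}).$$
So, if $b\notin O$, at least one of the following events occurs:
$$A_{b,k}=\{L\ge k,\ \hat\mu_{(k),w}\le\mu_{\max}-\Delta_b/4\},\qquad A'_{b,k}=\{\exists n\ge k:\hat\mu_{(n),b}\ge\mu_b+\Delta_b/4\}.$$
Consequently,
$$R_{t,w}\le\bar R_k:=1+|O|+\sum_{b\notin O}\big(\mathbf 1_{A_{b,k}}+\mathbf 1_{A'_{b,k}}\big).$$
The right side depends only on the reward table. We claim that
$$\mathbb P(A_{b,k})\le e^{-k/(128h(\Delta_b))},\qquad\mathbb P(A'_{b,k})\le e^{-k/(32h(\Delta_b))}. \tag{12}$$
The second bound is Lemma 1(b) with $\Gamma=\Delta_b$. The first has two cases.

- If $\Delta_b<4\epsilon$, use (11) and $h(\epsilon)\le16h(\Delta_b)$.
- If $\Delta_b\ge4\epsilon$, every $i\in O$ has $\mu_i\ge\mu_{\max}-\Delta_b/8$. Use Lemma 3, and then Lemma 1(b) with $\Gamma=\Delta_b$.

**Step 3: open rounds.** Let
$$Z_k=k\,\mathrm{KL}(\hat\mu_{(k),w}\wedge x,\ x).$$
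This is a nonincreasing function of the first $k$ rewards of $w$. Lemmas 3 and 1(c) give $\mathbb P(Z_k\ge z)\le e^{-z}$. In particular, $Z_k$ is almost surely finite.

If $t\in\mathcal U_\epsilon$ and $N_{t-1,w}=k$, then $Z_{t,w}\le Z_k$, and so $q_{t,w}\ge1/(\bar R_k\psi(Z_k))$.

Let $M_k$ be the number of open rounds with $N_{t-1,w}=k$. Whether a round is open does not depend on whether $w$ fires in it. If $w$ fires in an open round, it is pulled, and this happens at most once for each $k$. Conditioning on the table therefore gives
$$1\ge\frac{\mathbb E[M_k\mid\text{table}]}{\bar R_k\,\psi(Z_k)}.$$
Also $M_k=0$ when $k>L$. By Lemma 2, (11) and (12),
$$\begin{aligned}
\sum_{k\ge1}\mathbb EM_k&\le\sum_{k\ge1}\mathbb E\big[\psi(Z_k)\bar R_k\mathbf 1\{L\ge k\}\big]\\
&\le\frac92\Big((1+|O|)\frac{8h(\epsilon)}{|O|}+160\sum_{b\notin O}h(\Delta_b)\Big)\\
&\le72h(\epsilon)+720\sum_{b\notin O}h(\Delta_b).
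\end{aligned}$$

**Step 4: conclusion.** For (3), the blocked rounds add at most $|S'|\,\mathbb EL\le8|S'|h(\epsilon)$. For (4), they add at most $|O|\,\mathbb EL+\sum_{b\notin O}\mathbb E[N_{T,b}-1]$, and $|O|\,\mathbb EL\le8h(\epsilon)$. ∎

### D.2 Inaccurate pulls (Proposition 2)

Apply Lemma 1(b) in both directions with $\Gamma=\Delta_a+c\delta/2\le3\delta$. This gives $\mathbb P(\kappa_a\ge k)\le2e^{-kc^2/(24h(\delta))}$. Sum over $k\ge1$. ∎

### D.3 Favorable pulls (Proposition 3)

Say that a pull of $a$ in round $t$ has *level* $N_{t-1,a}$ and *rank* $R_{t,a}$.

**Claim.** *Among the favorable pulls of arms in $S$ at level $k$, the $r$-th in time has rank at least $r$.*

Suppose this pull is of arm $a$ in round $t$. Since the round is favorable,
$$\hat\Delta_{t,a}\ge\Delta_a-3c\delta/2\ge5\delta/8. \tag{13}$$
The $r-1$ earlier pulls belong to distinct arms $b\in S$, each with $\kappa_b<k<N_{t-1,b}$. So each such $b$ comes after $a$ in the order $\prec_t$, and its empirical mean is within $c\delta/2$ of $\mu_b$. Therefore
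$$\hat\Delta_{t,b}-\hat\Delta_{t,a}=\hat\mu_{t-1,a}-\hat\mu_{t-1,b}\le\delta+c\delta\le5\delta/4\le2\hat\Delta_{t,a}.$$
All these arms are counted in $R_{t,a}$, which proves the claim.

Now split the favorable pulls into three groups, according to their arm $a$, level $k$ and rank $R$.

1. **$kd_a\le s+\lambda$.** Arm $a$ has at most $(s+\lambda)/d_a$ such pulls.

2. **$R\le me^{-\eta kd}$.** By the claim, there are at most $me^{-\eta kd}$ such pulls at level $k$. Their total over $k\ge1$ is at most $m/(\eta d)$.

3. **Neither condition holds.** Whether a pull of $a$ in round $t$ would fall in this group is determined by the table and the earlier rounds. By (13), $a$ is not a leader, so it is pulled only if it fires. By (5),
$$q_{t,a}\le\frac{W_t\,e^{s-kd_a}\,e^{-\eta kd_a}}{me^{-\eta kd}}\le\frac{W_te^{-\lambda}}m.$$
Summing over $t$ and $a\in S$, the expected number of these pulls is at most $We^{-\lambda}\le m/d$.

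Multiply by the gaps and use $\Delta_a\le2\delta$ and $d_a\ge d$. ∎

## Appendix E Supporting Lemmas

Lemma 1 is standard; see Ménard and Garivier (2017) and Qin et al. (2025).

**Lemma 1 (Deviations).**

*(a) For $y\in\overline{\mathcal M}$ with $y\le\mu_a$, we have $\mathbb P(\exists n\ge k:\hat\mu_{(n),a}\le y)\le e^{-k\mathrm{KL}(y,\mu_a)}$. For $y\ge\mu_a$, the same bound holds for $\mathbb P(\exists n\ge k:\hat\mu_{(n),a}\ge y)$.*

*(b) Let $J=[\mu_{\max}-\Gamma,\mu_{\max}]$, and suppose that Assumption 2 holds on $J$. For $x,y\in J\cap\overline{\mathcal M}$,*
$$\mathrm{KL}(y,x)\ge\frac{(x-y)^2}{2(v+\ell\Gamma)}.$$
*For $y,\mu_a\in J$, the corresponding probability in (a) is at most $\exp\big(-\frac{k(y-\mu_a)^2}{2(v+\ell\Gamma)}\big)$.*

*(c) For $x\in\mathcal M$ with $x\le\mu_a$, and $z\ge0$, we have $\mathbb P\big(k\,\mathrm{KL}(\hat\mu_{(k),a}\wedge x,x)\ge z\big)\le e^{-z}$.*

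*Proof.* (a) Let $y\in\mathcal M$. The likelihood ratio of mean $y$ against mean $\mu_a$ is a nonnegative martingale that starts at 1. On the stated event it reaches $e^{n\mathrm{KL}(y,\mu_a)}$ at some $n\ge k$. Apply Ville's maximal inequality. If $y$ is an endpoint of $\mathcal M$, take a monotone limit from inside $\mathcal M$.

(b) Substitute $V\le v+\ell\Gamma$ in (1) and use (a). If $y\notin\overline{\mathcal M}$, the event is empty.

(c) Let $z>0$ and $Y=\{y\in\overline{\mathcal M}:y<x,\ k\,\mathrm{KL}(y,x)\ge z\}$. This set is closed downward in $\overline{\mathcal M}$. For each $y\in Y$, part (a) gives $\mathbb P(\hat\mu_{(k),a}\le y)\le e^{-z}$, because $\mathrm{KL}(y,\mu_a)\ge\mathrm{KL}(y,x)$. Take the supremum over $y\in Y$. ∎

The next lemma is a variant of the tail integration argument of Qin et al. It needs no independence between $Z_k$ and $A_k$.

**Lemma 2.** *Let $Z_k\ge0$ satisfy $\mathbb P(Z_k\ge z)\le e^{-z}$ for all $z\ge0$. Let the events $A_k$ satisfy $\mathbb P(A_k)\le e^{-k/n}$ for some real $n>0$. Then*
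$$\sum_{k\ge1}\mathbb E[\psi(Z_k)\mathbf 1_{A_k}]\le\frac92n.$$

*Proof.* Put $s=k/n$. Then $\mathbb P(Z_k\ge z,\,A_k)\le e^{-\max\{z,s\}}$. Since $\psi$ is increasing, integration by parts gives
$$\mathbb E[\psi(Z_k)\mathbf 1_{A_k}]\le\psi(s)e^{-s}+\int_s^\infty\psi'(z)e^{-z}dz=\int_s^\infty\psi(z)e^{-z}dz=\frac{3/2}{(1+s/3)^2}.$$
The sum over $k\ge1$ is at most $\frac32\int_0^\infty(1+u/(3n))^{-2}du=\frac92n$. ∎

**Lemma 3 (Choice of the witness).** *Let $O$ and $w$ be as in Appendix D.1. If $f$ is measurable and nonincreasing in each of its $k$ arguments, then for every $z$,*
$$\mathbb P\big(f(X_{w,1},\dots,X_{w,k})\ge z\big)\le\max_{i\in O}\mathbb P\big(f(X_{i,1},\dots,X_{i,k})\ge z\big).$$

*Proof.* Harris's inequality (Harris, 1960) states that if $F$ and $G$ are bounded functions of finitely many independent real random variables, with $F$ nondecreasing and $G$ nonincreasing in each coordinate, then $\mathbb E[FG]\le\mathbb E[F]\,\mathbb E[G]$.

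Fix $i\in O$. Raising a reward of arm $i$ cannot increase $L_i$, and it does not change $L_{i'}$ for $i'\ne i$. So $F=\mathbb P(w=i\mid X_{i,1},\dots,X_{i,k})$ is a nondecreasing function of these $k$ rewards. The indicator $G=\mathbf 1\{f(X_{i,1},\dots,X_{i,k})\ge z\}$ is nonincreasing. Hence
$$\mathbb P(w=i,\ G=1)\le\mathbb P(w=i)\,\mathbb P(G=1).$$
Summing over $i\in O$ proves the lemma. ∎
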